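# Mean Aggregation Meets Gaussian Comparison: Only Boundedly Many Nonlinear Layers Matter

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal-transport theory of mean-aggregation networks treats one depth at a time, and its state space gains a level of probability measures with every layer. We show that, for networks which alternate averaging with Lipschitz maps, a bounded number of levels suffices at every depth. Let the attributes lie in a $d$-dimensional ball of radius $r$, and let $\Lambda$ be the product of the Lipschitz constants. The layers can be split into at most $\exp(Cd/\varepsilon^4)$ consecutive blocks so that performing all the averaging of each block before its nonlinear maps changes no output by more than $\varepsilon\Lambda r$. One splitting works for all graphs, attributes and nodes. The bound is independent of depth, width, degrees and spectral gap, and its exponential dependence on $d$ is necessary.

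For fixed $d$, $\Lambda$, $r$ and accuracy, we deduce that (1) networks of depth at most $L$ and arbitrary width generalize on all graphs from $\Theta(\log L)$ samples; (2) under a degree floor, the sample size does not depend on depth at all; and (3) a network can be evaluated from a bounded number of sampled attributes and $O(L)$ neighbor queries.

## Table of Contents

1. Introduction and motivation.
2. Related work.
3. Preliminaries: networks, normalization, filtered inputs.
4. Cut sets and collapsed networks: the theorem and its proof; sharpness; generalization; computation; limitations.

## 1 Introduction and motivation

The paper [1] describes a depth-$L$ mean-aggregation network through a hierarchy of iterated probability measures of height $L$. Compactness of that hierarchy is the basis of its approximation and generalization statements. These statements are made at fixed depth and under a degree floor. The paper leaves open how the complexity grows with depth, and what survives on sparse graphs.

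We ask whether a network really uses all $L$ levels. We consider networks of the form

$$h^{(t)}=\phi^{(t)}\big(Q_t h^{(t-1)}\big),$$

where $Q_t$ is a neighborhood average, possibly mixed with a self-loop or with teleportation, and $\phi^{(t)}$ is any Lipschitz map between Euclidean spaces. These are the networks in which a node's own feature enters only through the average. Some restriction of this kind is needed, as we show at the end.

Our main result is that such a network uses only boundedly many levels. When every $Q_t$ is the mean aggregator $P$, the network is uniformly within $\varepsilon\Lambda r$ of

$$\Phi_K\Big(P^{k_K}\,\Phi_{K-1}\big(\cdots\Phi_1(P^{k_1}\phi^{(0)}(f))\cdots\big)\Big),\qquad K\le e^{Cd/\varepsilon^4}.$$

Here $k_1+\dots+k_K=L$, and each $\Phi_j$ is a composition of consecutive original maps. Nothing is retrained, and the $k_j$ do not depend on the graph. Further depth therefore extends the range of propagation, but it does not increase the number of alternations between propagation and nonlinearity that are needed at a given accuracy.

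This differs from oversmoothing. We assume no mixing, and the output may depend at full strength on attributes $L$ hops away.

The theorem also identifies what the degree floor of [1] contributes to generalization. Without a floor, depth costs a factor $\Theta(\log L)$ in sample size. With a floor, networks of all depths and widths together form one uniformly learnable class.

Estimating the error of each exchange of an average with a nonlinearity does not prove the theorem, because these errors need not be summable. We instead attach a Gaussian free energy to the pair consisting of the original and the rearranged network. It dominates their squared distance and starts at a value controlled by $d$. It depends on the hidden features only through distances between independent samples, whose total variation across the layers is bounded. A minimax argument then removes the dependence on the input.

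## 2 Related work

Iterated transport metrics for message passing were developed in [2, 3, 4]. The networks studied here are essentially the Markov chain networks of [2]. Width-free learning guarantees based on covering the input space appear in [1, 4, 5, 6, 7], in each case at a fixed depth. For feedforward networks, Golowich, Rakhlin and Shamir [8] obtain depth-independent bounds from products of Frobenius or Schatten norms. We control only Lipschitz constants.

Wu et al. [9] observed empirically that the intermediate nonlinearities of a graph convolutional network can often be removed. Chen, Chen and Bruna [10] proved that, in exact distinguishing power, the gap between message passing and such simplified models grows exponentially with depth. Our theorem gives a worst-case approximate form of the observation in [9], with boundedly many nonlinear stages retained. Oono and Suzuki [11] prove a loss of expressivity in deep networks under a spectral condition, which we do not need.

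For evaluation by neighbor sampling [12], Sato, Yamada and Kashima [13] give a bound of order $\varepsilon^{-2L}$, up to logarithms. Multilevel estimators [14, 15] improve the dependence on $\varepsilon$ at fixed depth. Beck, Jentzen and Kruse [16] obtain polynomial cost for a special class of nested expectations arising from time discretization.

The interpolation identity (2) below is classical. It underlies Kahane's convexity inequality [17], the Guerra–Toninelli method [18], and Chatterjee's proof of the Sudakov–Fernique inequality [19]. Our contribution is its use to compare two orders of averaging and contraction.

## 3 Preliminaries

Write $|\cdot|$ for the Euclidean norm and $B_r^d$ for the closed ball of radius $r$ in $\mathbb R^d$. The letter $C$ denotes absolute constants.

A *network* is a sequence of composable Lipschitz maps $\phi^{(0)},\dots,\phi^{(L)}$ between finite-dimensional Euclidean spaces, the first defined on $\mathbb R^d$. Put $\Lambda=\prod_t\operatorname{Lip}(\phi^{(t)})$. Given Markov kernels $Q_1,\dots,Q_L$ on a measurable space $\mathcal X$ and a measurable signal $f:\mathcal X\to B_r^d$, the features are

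$$h^{(0)}=\phi^{(0)}(f),\qquad h^{(t)}=\phi^{(t)}(Q_th^{(t-1)}).$$

Mean aggregation on a graphon with positive degrees is the case $Q_t=P$, where $P(x,dy)=W(x,y)\,dy/\deg_W(x)$. This includes finite graphs without isolated vertices. The graph-level output is $\psi(\int h^{(L)}(x)\,dx)$ for a Lipschitz readout $\psi$.

We may assume $\Lambda r>0$. Markov kernels are linear and preserve constants. We can therefore subtract from each layer its value on the zero signal, and rescale it. In the proofs we assume accordingly that $r=1$ and that every $\phi^{(t)}$ is 1-Lipschitz and fixes $0$. All features then lie in unit balls.

An *input* $\iota$ consists of a probability space, $\sigma$-fields $\mathcal F_0\supseteq\dots\supseteq\mathcal F_L$, and an $\mathcal F_0$-measurable random vector $f\in B_1^d$. With $E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, set

$$H_0=\phi^{(0)}(f),\qquad H_t=\phi^{(t)}(E_tH_{t-1}),\qquad H(\iota)=H_L .$$

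A node $x$ defines an input. Take $X_L=x$, draw $X_{t-1}\sim Q_t(X_t,\cdot)$, let $\mathcal F_t=\sigma(X_t,\dots,X_L)$, and use the vector $f(X_0)$. By the Markov property, $H_t=h^{(t)}(X_t)$.

For random variables, $\|\cdot\|$ is the $L^2$ norm. For matrices it is the operator norm. A prime denotes evaluation at an independent copy $\omega'$ of the sample point $\omega$. If $W$ is centered, then

$$\|\langle U,W'\rangle\|^2\le\|\operatorname{Cov}W\|\,\|U\|^2. \tag{1}$$

## 4 Cut sets and collapsed networks

A *cut set* is a set $S=\{t_1<\dots<t_K=L\}$ of positive integers. With $t_0=0$, its *blocks* are the intervals $(t_{j-1},t_j]$. Put $\Phi_j=\phi^{(t_j)}\circ\dots\circ\phi^{(t_{j-1}+1)}$. The *collapsed network* is

$$\tilde h^{(0)}=\phi^{(0)}(f),\qquad \tilde h^{(j)}=\Phi_j\big(Q_{t_j}\cdots Q_{t_{j-1}+1}\,\tilde h^{(j-1)}\big).$$

**Theorem 4.1.** *For every network and every $\varepsilon\in(0,1)$ there is a cut set of size $K\le\exp(Cd/\varepsilon^4)$ such that*

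$$|h^{(L)}(x)-\tilde h^{(K)}(x)|\le\varepsilon\Lambda r$$

*for every space $\mathcal X$, all Markov kernels $Q_1,\dots,Q_L$, every signal $f:\mathcal X\to B^d_r$ and every $x\in\mathcal X$.*

On an input $\iota$, the collapsed network computes

$$Y_0=H_0,\qquad M_j=E_{t_j}Y_{j-1},\qquad Y_j=\Phi_j(M_j).$$

Let $\iota^S$ be the input obtained by replacing $\mathcal F_t$ with $\mathcal F_{t_j}$ for every $t$ in block $j$. Then $Y_K=H(\iota^S)$.

We call $D_j=Y_{j-1}-M_j$ the *noise* of block $j$. Since $\|Y_j\|^2\le\|Y_{j-1}\|^2-\|D_j\|^2$, we have

$$\sum_j\|D_j\|^2\le1 .$$

**A free energy for pairs of features.** A *marked vector* is a pair $(m,b)$ of a random vector and a random scalar, with $|m|\le3$ and $|b|\le8$. Define its kernel, and its fluctuation relative to a $\sigma$-field $\mathcal G$, by

$$k=\tfrac12(b+b')-\langle m,m'\rangle,$$

$$x(m,b\mid\mathcal G)=\big\|b-\mathbb E[b|\mathcal G]\big\|+\big\|\langle m-\mathbb E[m|\mathcal G],m'\rangle\big\|.$$

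Fix $\theta\ge1$. With $G$ an independent standard Gaussian vector, define

$$F(m,b)=\mathbb E_G\log\mathbb E_\omega\, e^{X(\omega)},\qquad X=\theta\langle G,m\rangle+\tfrac{\theta^2}{2}\big(b-|m|^2\big).$$

To random vectors $U,V$ in a unit ball we associate the marked vector

$$[U,V]=\Big(\tfrac12(U+V),\ \tfrac12(|U|^2+|V|^2)\Big).$$

It satisfies

$$b-|m|^2=\tfrac14|U-V|^2,\qquad k=\tfrac18\big(|U-U'|^2+|U-V'|^2+|V-U'|^2+|V-V'|^2\big).$$

**Lemma 4.2.** *There is $B$ with $1\le B\le e^{C\theta^2}$, depending only on $\theta$, such that the following hold for marked vectors $(m_0,b_0)$ and $(m_1,b_1)$ on one probability space.*

*(i) If $m_1=\mathbb E[m_0|\mathcal G]$ and $b_1-|m_1|^2\le\mathbb E[\,b_0-|m_0|^2\mid\mathcal G]$, then $F(m_1,b_1)\le F(m_0,b_0)$. Also, $F(m,b)\ge\frac{\theta^2}{2}\mathbb E(b-|m|^2)$ for every marked vector.*

*(ii) Even if $m_0$ and $m_1$ take values in different spaces,*

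$$F(m_1,b_1)-F(m_0,b_0)\le B\,\mathbb E(k_1-k_0)_+ .$$

*(iii) Suppose $b_0=b_1=b$ and $m_1=m_0-R/2$, where $\mathbb E[R|\mathcal G]=0$. With $c=(m_0+m_1)/2$,*

$$F(m_1,b)-F(m_0,b)\le B\,\big(x(m_0,b\mid\mathcal G)+\|R\|\big)\,\|\langle R,c'\rangle\| .$$

*Proof.* Part (i) is Jensen's inequality for each fixed $G$, together with $\mathbb EG=0$.

For the other parts, let $m_s=\sqrt{1-s}\,m_0\oplus\sqrt s\,m_1$ and $b_s=(1-s)b_0+sb_1$. Let $X_s$ be the corresponding exponent, and put

$$\pi_s(\omega,\omega')=\mathbb E_G\frac{e^{X_s(\omega)+X_s(\omega')}}{(\mathbb E_\omega e^{X_s})^2}.$$

This is a symmetric probability density. Gaussian integration by parts gives

$$\frac{d}{ds}F(m_s,b_s)=\frac{\theta^2}2\mathbb E\Big[\pi_s\big(b_1-b_0-\langle m_1,m_1'\rangle+\langle m_0,m_0'\rangle\big)\Big]=\frac{\theta^2}{2}\mathbb E\big[\pi_s(k_1-k_0)\big]. \tag{2}$$

Translating $G$ by $\theta(m_s+m_s')$ shows that $\pi_s(\omega,\omega')=\Pi_s(m_s(\omega),b_s(\omega);\omega')$, where

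$$\Pi_s(z,\beta;\omega')=e^{\theta^2((\beta+b_s')/2+\langle z,m_s'\rangle)}\ \mathbb E_G\Big[\Big(\mathbb E_{\omega''}\,e^{X_s''+\theta^2\langle z+m_s',m_s''\rangle}\Big)^{-2}\Big].$$

Let $|z|\le3$ and $|\beta|\le8$. By Jensen's inequality, the inner expectation is at least $\exp(\theta\langle G,\mathbb Em_s\rangle-C\theta^2)$. Its negative moments of order at most six are therefore at most $e^{C\theta^2}$. Hence $\Pi_s\le e^{C\theta^2}$, and (ii) follows from (2).

Now differentiate $\Pi_s$ along a segment in $(z,\beta)$. Using Cauchy–Schwarz in $G$ and the bound $\mathbb E_Ge^{2X_s''}\le e^{C\theta^2}$, we obtain

$$|\Pi_s(z,\beta;\omega')-\Pi_s(\tilde z,\tilde\beta;\omega')|\le e^{C\theta^2}\Big(|\beta-\tilde\beta|+|\langle z-\tilde z,m_s'\rangle|+\mathbb E_{\omega''}|\langle z-\tilde z,m_s''\rangle|\Big). \tag{3}$$

In (iii) we have

$$k_1-k_0=\tfrac12\langle R,c'\rangle+\tfrac12\langle c,R'\rangle, \tag{4}$$

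so the derivative (2) equals $\frac{\theta^2}{2}\mathbb E[\pi_s\langle R,c'\rangle]$. Because $\mathbb E[R|\mathcal G]=0$, subtracting $\Pi_s(\mathbb E[m_s|\mathcal G],\mathbb E[b|\mathcal G];\omega')$ from $\pi_s$ does not change this expectation. By (3), the difference has $L^2$ norm at most $2e^{C\theta^2}x(m_s,b\mid\mathcal G)$.

Finally, $\langle m_s-\mathbb E[m_s|\mathcal G],m_s'\rangle$ is affine in $s$, and its values at the two endpoints differ by at most $5\|R\|$ in $L^2$. Thus $x(m_s,b\mid\mathcal G)\le x(m_0,b\mid\mathcal G)+5\|R\|$. Cauchy–Schwarz gives (iii). ∎

In particular, $F[U,V]$ does not increase when the same conditional expectation is applied to $U$ and $V$. Nor does it increase under a common 1-Lipschitz map fixing $0$.

**A bound on the total fluctuation.** The next estimate does not depend on the length of the sequence.

**Lemma 4.3.** *Let $\mathcal G_0\supseteq\mathcal G_1\supseteq\cdots$, and let $(m_j,b_j)$ be $\mathcal G_j$-measurable with $|m_j|^2\le b_j\le1$. Suppose that*

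$$b_{j+1}\le\mathbb E[b_j|\mathcal G_{j+1}],\qquad k_{j+1}\le\mathbb E[k_j|\mathcal G_{j+1}\otimes\mathcal G_{j+1}].$$

*Then the numbers $x_j=x(m_j,b_j\mid\mathcal G_{j+1})$ satisfy*

$$\sum_jx_j^2\le13,\qquad\big\|\operatorname{Cov}\big(m_j-\mathbb E[m_j|\mathcal G_{j+1}]\big)\big\|\le x_j .$$

*Proof.* Put $\alpha_j=\|b_j-\mathbb E[b_j|\mathcal G_{j+1}]\|$ and $\beta_j=\|k_j-\mathbb E[k_j|\mathcal G_{j+1}\otimes\mathcal G_{j+1}]\|$. Since $b_{j+1}\ge0$, we have $\|b_{j+1}\|^2\le\|b_j\|^2-\alpha_j^2$, so $\sum\alpha_j^2\le1$. Since $0\le k_j\le2$, the same argument gives $\sum\beta_j^2\le4$.

Let $W=m_j-\mathbb E[m_j|\mathcal G_{j+1}]$. Let $\bar k_j$ be the conditional expectation of $k_j$ given $\mathcal G_{j+1}$, taken in the first variable only. Then $\|k_j-\bar k_j\|\le\beta_j$, and

$$\langle W,m_j'\rangle=\tfrac12\big(b_j-\mathbb E[b_j|\mathcal G_{j+1}]\big)-(k_j-\bar k_j).$$

Hence $x_j\le\frac32\alpha_j+\beta_j$, which proves the first claim.

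The Hilbert–Schmidt norm of $\operatorname{Cov}W$ is $\|\langle W,W'\rangle\|$. This is at most $\|\langle W,m_j'\rangle\|$, because $W$ is an orthogonal projection of $m_j$ in $L^2$. The second claim follows. ∎

**Blocks with small noise.** The following is the main estimate. It allows arbitrarily many blocks.

**Proposition 4.4.** *For $\varepsilon\in(0,1)$ there is $v=v(d,\varepsilon)$, with $e^{-Cd/\varepsilon^4}\le v<1$, such that the following holds for every input $\iota$ and cut set $S$. If $\|\operatorname{Cov}D_j\|\le v$ for every block with more than one layer, then*

$$\|H(\iota)-H(\iota^S)\|\le\varepsilon.$$

*Proof.* Set

$$\theta=16\sqrt d/\varepsilon^2,\qquad\rho=1/(60B),\qquad v=\rho^{10},\qquad F_j=F[H_{t_j},Y_j].$$

By Lemma 4.2,

$$F_0\le F[f,f]\le\theta\,\mathbb E|G|\le\theta\sqrt d,\qquad F_K\ge\theta^2\|H_L-Y_K\|^2/8 .$$

It suffices to prove $F_K\le F_0+1$, since then $\|H_L-Y_K\|^2\le16\sqrt d/\theta=\varepsilon^2$. A block with one layer does not increase $F_j$.

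*Step 1: two summable quantities.* Consider a block $(\sigma,\tau]=(t_{j-1},t_j]$, and abbreviate $Y=Y_{j-1}$, $M=M_j$, $D=D_j$. Let $A_\sigma=M$ and $A_t=\phi^{(t)}(A_{t-1})$. Each $A_t$ is $\mathcal F_\tau$-measurable, and $A_\tau=Y_j$. Put

$$u_t=\tfrac12(H_t+A_t),\qquad u_t^-=E_tu_{t-1},$$

$$\Gamma_t=\langle u_t,u_t'\rangle-\langle u_t^-,(u_t^-)'\rangle,\qquad g_t=\mathbb E|\Gamma_t| .$$

Every marked vector satisfies $\langle m,m'\rangle=\frac12(b+b')-k$. In passing from $[E_tH_{t-1},A_{t-1}]$ to $[H_t,A_t]$, both $b$ and $k$ decrease pointwise. Thus $g_t$ is at most the decrease of

$$\mathbb Eb+\mathbb Ek=2\,\mathbb Eb-|\mathbb Em|^2 .$$

For our pairs, this quantity lies in $[0,2]$. It also does not increase when either member of the pair is replaced by a conditional expectation of itself. Summing over all layers of all blocks gives $\sum_tg_t\le2$.

Next, the sequence $[H_{t_j},Y_j]$ satisfies the hypotheses of Lemma 4.3 with $\mathcal G_j=\mathcal F_{t_j}$. Indeed, squared distances are convex and are not increased by the maps. So the numbers $x_j=x([H_\sigma,Y]\mid\mathcal F_\tau)$ satisfy $\sum_jx_j^2\le13$.

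Call a block with more than one layer *good* if

$$\sum_{\sigma<t\le\tau}g_t\le\rho^4\qquad\text{and}\qquad x_j\le\rho^2,$$

and *bad* otherwise. There are at most $15\rho^{-4}$ bad blocks.

*Step 2: a comparison process.* Define

$$\bar u=E_\tau u_\sigma,\qquad T_t\eta=\mathbb E[\langle\bar u,\eta\rangle u_t],\qquad\Sigma=T_\sigma=\mathbb E[\bar u\bar u^{\mathsf T}].$$

Since $\bar u$ is $\mathcal F_\tau$-measurable, $T_{t-1}\eta=\mathbb E[\langle\bar u,\eta\rangle u_t^-]$. Hence, for fixed vectors $\eta,\eta_1,\eta_2$,

$$\langle T_t\eta,u_t'\rangle-\langle T_{t-1}\eta,(u_t^-)'\rangle=\mathbb E_\omega[\langle\bar u,\eta\rangle\Gamma_t], \tag{5}$$

$$\langle T_t\eta_1,T_t\eta_2\rangle-\langle T_{t-1}\eta_1,T_{t-1}\eta_2\rangle=\mathbb E[\langle\bar u,\eta_1\rangle\langle\bar u',\eta_2\rangle\Gamma_t]. \tag{6}$$

Let $\xi=(\Sigma+\rho^2I)^{-1}D$ in a good block, and $\xi=0$ in a bad block. Put

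$$R=D-\Sigma\xi,\qquad\xi_t=E_t\xi,\qquad\zeta=|Y|^2-|M|^2-|\Sigma\xi|^2 .$$

We carry the part $\Sigma\xi$ of the noise through the block and discard $R$. For $\sigma\le t\le\tau$, set

$$m_t=u_t+\tfrac12T_t\xi_t,\qquad b_t=\tfrac12\big(|H_t|^2+|A_t|^2+|T_t\xi_t|^2+E_t\zeta\big).$$

For $t>\sigma$, define $(m_t^-,b_t^-)$ by the same formulas, with $H_t,A_t,u_t,T_t$ replaced by $E_tH_{t-1},A_{t-1},u_t^-,T_{t-1}$.

These are marked vectors. Indeed, $|\zeta|\le5$, $|\xi_t|\le2\rho^{-2}$ and $|\Sigma\xi_t|\le2$. In a good block, (6) then gives $|T_s\xi_t|^2\le8$ for all $s,t\in[\sigma,\tau]$.

At the end of the block, $\xi_\tau=0$ and $E_\tau\zeta=E_\tau(|D|^2-|\Sigma\xi|^2)\ge0$. Since $F$ is increasing in $b$,

$$F_j\le F(m_\tau,b_\tau).$$

It remains to estimate the averaging steps, the nonlinear steps, and the passage from $[H_\sigma,Y]$ to $(m_\sigma,b_\sigma)$.

*Step 3: averaging.* Direct expansion gives

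$$b_t-|m_t|^2=\tfrac14|H_t-A_t-T_t\xi_t|^2+\tfrac12E_t\zeta-\langle A_t,T_t\xi_t\rangle,$$

and likewise for $(m_t^-,b_t^-)$. The vector $A_{t-1}$ is $\mathcal F_t$-measurable, and $T_{t-1}$ is deterministic. Therefore

$$m_t^-=E_tm_{t-1},\qquad b_t^--|m_t^-|^2\le E_t\big(b_{t-1}-|m_{t-1}|^2\big).$$

Lemma 4.2(i) gives $F(m_t^-,b_t^-)\le F(m_{t-1},b_{t-1})$.

*Step 4: nonlinear maps.* The kernel of $(m_t,b_t)$ equals the kernel of $[H_t,A_t]$ plus

$$\tfrac14\big(E_t\zeta+(E_t\zeta)'\big)+\tfrac14\big(|T_t\xi_t|^2+|T_t\xi_t'|^2-\langle T_t\xi_t,T_t\xi_t'\rangle\big)-\tfrac12\big(\langle T_t\xi_t,u_t'\rangle+\langle u_t,T_t\xi_t'\rangle\big).$$

Compare this with the corresponding expression for $(m_t^-,b_t^-)$. The kernel of the pair does not increase, and the terms with $\zeta$ are unchanged.

For every fixed $z$ with $|z|\le1$, the noise hypothesis gives

$$\|\langle z,\xi_t\rangle\|\le\sqrt v/\rho^2=\rho^3.$$

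Substitute $\xi_t$ and $\xi_t'$ in (5) and (6). They are evaluated at sample points independent of those occurring in $\Gamma_t$. So the expected absolute change is at most $\rho^3g_t$ for each term linear in $\xi$, and at most $\rho^6g_t$ for each quadratic term. Lemma 4.2(ii) gives

$$F(m_t,b_t)-F(m_t^-,b_t^-)\le2B\rho^3g_t.$$

The sum over all layers is at most $4B\rho$.

*Step 5: discarding $R$.* Write $[H_\sigma,Y]=(m,b)$. Then $b_\sigma=b$ and $m_\sigma=m-R/2$. Moreover,

$$E_\tau R=0,\qquad |R|\le|D|,\qquad\|\operatorname{Cov}R\|\le v.$$

Put $c=m-R/4$.

In a bad block, Lemma 4.2(ii) and (4) bound the increase of $F$ by $3B\sqrt v$. All bad blocks together contribute at most $45B\rho$.

In a good block, $R=\rho^2(\Sigma+\rho^2I)^{-1}D$. Since $\rho^4\lambda/(\lambda+\rho^2)^2\le\rho^2/4$ for $\lambda\ge0$,

$$\|\langle R,\bar u'\rangle\|^2=\mathbb E\langle R,\Sigma R\rangle\le\rho^2\|D\|^2/4 .$$

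We have $E_\tau m=\bar u$, so Lemma 4.3 gives $\|\operatorname{Cov}(m-\bar u)\|\le x_j\le\rho^2$. Write $c=\bar u+(m-\bar u)-R/4$, and apply (1) to the last two terms. This yields

$$\|\langle R,c'\rangle\|\le2\rho\|D\|.$$

By Lemma 4.2(iii), all good blocks together contribute at most

$$2B\rho\sum_j\big(x_j+\|D_j\|\big)\|D_j\|\le2B\rho(\sqrt{13}+1)\le10B\rho .$$

Adding the contributions gives $F_K-F_0\le59B\rho\le1$. ∎

**One cut set for all inputs.** We first choose the cuts for a single input.

**Lemma 4.5.** *With $v$ as in Proposition 4.4, every input $\iota$ has a cut set $S$ of size at most $K_0=55v^{-2}$ such that $\|H(\iota)-H(\iota^S)\|\le\varepsilon$.*

*Proof.* Given $t_{j-1}<L$, let $t_j$ be the largest $t\in(t_{j-1},L]$ with

$$\|\operatorname{Cov}(Y_{j-1}-E_tY_{j-1})\|\le v.$$

If there is none, take $t_j=t_{j-1}+1$. Proposition 4.4 gives the error bound.

For $j<K$, the displayed condition fails at $t=t_{j+1}$. Also,

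$$Y_{j-1}-E_{t_{j+1}}Y_{j-1}=D_j+(M_j-E_{t_{j+1}}M_j),$$

and the two summands are uncorrelated.

Since $M_{j+1}=E_{t_{j+1}}\Phi_j(M_j)$, Lemma 4.3 applies to the sequence $(M_j,|M_j|^2)$. It gives numbers $y_j$ with $\sum y_j^2\le13$ and $v<\|D_j\|^2+y_j$. One of the last two terms exceeds $v/2$. Hence $K\le1+2/v+52/v^2$. ∎

*Proof of Theorem 4.1.* To each input, associate the vector of squared errors $\|H(\iota)-H(\iota^Z)\|^2$, indexed by the finitely many cut sets $Z$ with $|Z|\le K_0$.

These vectors form a convex set. To mix two inputs, take the disjoint union of their probability spaces, and include the index of the component in every $\sigma$-field. By Lemma 4.5, this convex set misses the open orthant in which every coordinate exceeds $\varepsilon^2$. A separating hyperplane gives a random cut set $Z$, with $|Z|\le K_0$, such that

$$\mathbb E_Z\|H(\iota)-H(\iota^Z)\|^2\le\varepsilon^2\qquad\text{for every input }\iota. \tag{7}$$

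Let $q_t=\Pr(t\in Z)$, so that $\sum_tq_t\le K_0$. Scan $t=1,\dots,L$. Place a cut whenever the sum of the $q_t$ since the previous cut exceeds $v/4$, and place a final cut at $L$. This defines a deterministic cut set $S$ with

$$|S|\le4K_0/v+1\le e^{Cd/\varepsilon^4}.$$

The interior $\{t:t_{j-1}<t<t_j\}$ of each block of $S$ meets $Z$ with probability at most $v/4$.

Fix an input $\iota$, and collapse it along $S$. Call a block *large* if $\|\operatorname{Cov}D_j\|>v$. There are at most $1/v$ large blocks. Let $J$ consist of all layers outside the interiors of the large blocks, and put $\iota_1=\iota^J$. Thus $\iota_1$ collapses only the large blocks.

Collapsing the remaining blocks turns $\iota_1$ into $\iota^S$. In this second collapse, each layer of a large block is treated as a block of its own. Every other block has the same noise $D_j$ as in $\iota^S$. Proposition 4.4 therefore gives

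$$\|H(\iota_1)-H(\iota^S)\|\le\varepsilon.$$

Next, $\Pr(Z\not\subseteq J)\le1/4$. By (7) and Markov's inequality, each of the events

$$\|H(\iota)-H(\iota^Z)\|>2\varepsilon,\qquad\|H(\iota_1)-H(\iota_1^Z)\|>2\varepsilon$$

also has probability at most $1/4$. Choose $Z$ outside all three events. Because $Z\subseteq J$, the inputs $\iota_1^Z$ and $\iota^Z$ coincide. Hence $\|H(\iota)-H(\iota_1)\|\le4\varepsilon$.

We conclude that $\|H(\iota)-H(\iota^S)\|\le5\varepsilon$ for every input. Apply this to the walk started at $x$, and replace $\varepsilon$ by $\varepsilon/5$. ∎

**Sharpness in the dimension.** The exponential dependence on $d$ cannot be improved, even if the remaining maps are retrained.

**Proposition 4.6.** *Let $L=\lfloor e^{d/16}\rfloor$ and $r=1$. There is a network of depth $L$ with $\Lambda\le1$ for which every cut set of size less than $L$ has worst-case error at least $1/4$. This holds for mean aggregation on finite simple undirected graphs, and even if the maps of the collapsed network are replaced by arbitrary continuous maps.*

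*Proof.* Random sign vectors and Hoeffding's inequality give unit vectors $a_1,\dots,a_L\in\mathbb R^d$ with $|\langle a_i,a_j\rangle|\le1/2$ for $i\ne j$. The assignment $\pm a_i\mapsto\pm e_i/2\in\mathbb R^L$ is 1-Lipschitz. By Kirszbraun's theorem, it extends to a 1-Lipschitz map $\phi^{(0)}$ on $\mathbb R^d$. For $t\ge1$, let $\phi^{(t)}$ replace coordinate $t$ by its absolute value.

Suppose $t<L$ is not a cut. Consider two rooted trees, each with two leaves at depth $L$ carrying the attributes $a_t$ and $-a_t$. All other attributes are zero. The first tree branches at depth $L-t$, and the second at depth $L-t-1$.

Let each node average over its children. The root output is $0$ in the first tree and $e_t/2$ in the second. Layers $t$ and $t+1$ lie in the same block, so the collapsed network gives the same output on both trees. It errs by at least $1/4$ on one of them.

To obtain undirected graphs, replace each node at depth $i$ by $n^i$ copies, and each edge by a complete bipartite graph. As $n\to\infty$, mean aggregation at each non-leaf class converges to averaging over its children. The outputs converge by continuity. ∎

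**Distribution-free generalization.** Take $r=1$ and $Q_t=P$. Let $\mathcal H_L$ consist of all networks of depth at most $L$ and arbitrary widths, with 1-Lipschitz maps and a 1-Lipschitz readout into $[-1,1]$. Put $\mathcal H_\infty=\bigcup_L\mathcal H_L$.

Fix a loss with values in $[0,1]$ that is 1-Lipschitz in the prediction. For $N$ independent labeled graphon-signals with positive degrees, let $\Delta_N(\mathcal H)$ be the expected supremum over $\mathcal H$ of the absolute difference between population and empirical risk.

**Corollary 4.7.** *For $\varepsilon\in(0,1)$ there are finite constants $K$ and $a$, depending only on $d$ and $\varepsilon$, such that:*

*(a) For every data distribution,*

$$\Delta_N(\mathcal H_L)\le4\varepsilon+\sqrt{\frac{8\,(a+K\log(L+1))}{N}} .$$

*(b) For every data distribution supported on graphons with $\deg_W\ge\alpha>0$,*

$$\Delta_N(\mathcal H_\infty)\le6\varepsilon+\sqrt{\frac{8\,\big(a+K\log(5+2NK/(\alpha^2\varepsilon))\big)}{N}} .$$

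*(c) If $N\le\frac12\lfloor\log_2L\rfloor$, then $\Delta_N(\mathcal H_L)\ge1/2$ for some loss and some distribution on finite simple undirected graphs with $d=1$.*

*Proof.* We use the standard consequence of symmetrization and the finite-class Rademacher bound: if the predictions on every sample have an $\eta$-cover of size $n$ in the maximum norm, then

$$\Delta_N\le2\eta+\sqrt{8\log(2n)/N}.$$

(a) By Theorem 4.1, each network is within $\varepsilon$ of a collapsed network with block lengths $\mathbf k\in\{0,\dots,L\}^K$. Here we pad with empty blocks if necessary.

Let $\gamma_0=f$, and let $\gamma_j(x)$ be the law of $\gamma_{j-1}$ under $P^{k_j}(x,\cdot)$. The law $\Gamma^{\mathbf k}$ of $\gamma_K$ at a uniform node belongs to the $(K+1)$-fold iterated Wasserstein-1 space over $B_1^d$, which is compact.

The collapsed output is $g(\Gamma^{\mathbf k})$, where $g$ is a 1-Lipschitz function into $[-1,1]$ determined by the maps alone. This follows inductively from the fact that $\mu\mapsto\int u\,d\mu$ is 1-Lipschitz for $W_1$ whenever $u$ is 1-Lipschitz. By Arzelà–Ascoli, the functions $g$ have a finite $\varepsilon$-net, of size $n_0(d,\varepsilon)$. We obtain a $2\varepsilon$-cover of size $n_0(L+1)^K$. Take $a=\log(2n_0)$.

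(b) The operator $P$ is a self-adjoint contraction on $L^2(\deg_W\,dx)$. Its eigenvalues satisfy

$$\sum_i\lambda_i^2=\iint\frac{W(x,y)^2}{\deg_W(x)\deg_W(y)}\,dx\,dy\le\frac1\alpha .$$

By Cauchy–Schwarz, $P$ maps this space into $L^\infty$ with norm at most $1/\alpha$. These operator estimates also apply to Euclidean-valued functions. Therefore

$$\sum_{k\ge3}\|P^{k+2}-P^k\|_{\infty\to\infty}\le\frac1\alpha\sum_i\sum_{k\ge2}|\lambda_i|^k(1-\lambda_i^2)\le\frac2{\alpha^2}.$$

Given $N$ graphons, split the even and the odd exponents $k\ge3$ into intervals on which this variation is at most $\varepsilon/K$ for each graphon. Including $0,1,2$ as singletons, we need at most $5+2NK/(\alpha^2\varepsilon)$ classes.

Replacing each $k_j$ by a representative of its class changes every prediction on the sample by at most $\varepsilon$. Together with Theorem 4.1 and the net from (a), this gives the required $3\varepsilon$-cover.

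(c) Put $n=16L$. Take vertex classes with $|V_0|=n^{2L+1}$ and $|V_t|=n^{L+t}$ for $1\le t\le L$. Join $V_t$ completely to $V_{t+1}$ for $1\le t<L$. Give each vertex of $V_0$ one neighbor in $V_1$, distributing these edges evenly.

For $k\le L$, a walk from a uniform vertex is in $V_k$ at time $k$ with probability at least $1-2/n-L/n^2\ge3/4$.

Let $s=\lfloor\log_2L\rfloor$. For $i\le s$, let $f_i$ equal $\pm1$ on $V_k$ according to the $i$-th binary digit of $k-1$, and let $f_i=0$ on $V_0$. As $k$ ranges over $1,\dots,2^s$, the outputs $\int P^kf_i$ realize every sign pattern, with absolute values at least $1/2$.

Use the uniform distribution on these $s$ attributed graphs, and the loss $\min(1,\max(0,z+1/2))$. For every sample, some $k$ has loss $0$ on the sampled graphs and loss $1$ on all the others. ∎

At any fixed accuracy below $1/2$, parts (a) and (c) give sample complexity $\Theta(\log L)$ for uniform convergence. Part (b) removes the dependence on $L$ on the degree-floor domain of [1].

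**Computation on finite graphs.** The collapsed network requires branching only at its cuts.

**Corollary 4.8.** *Given a cut set from Theorem 4.1, one can estimate $h^{(L)}(x)$ on any graph without isolated vertices with root-mean-square error at most $2\varepsilon\Lambda r$. The estimate uses at most $q$ attribute queries and $qL$ random-neighbor queries, where $q$ is bounded in terms of $d$ and $\varepsilon$ alone.*

*Proof.* Let $s=\lceil K^2/\varepsilon^2\rceil$. To estimate $\tilde h^{(j)}(x)$, run $s$ independent walks from $x$ through block $j$. Estimate $\tilde h^{(j-1)}$ recursively at their endpoints, average the results, and apply $\Phi_j$.

In normalized units, the worst-case root-mean-square errors satisfy $e_0=0$ and $e_j\le e_{j-1}+s^{-1/2}$. Hence $e_K\le\varepsilon$. The recursion has $q=s^K$ leaves, each reached in $L$ steps. ∎

**Discussion and limitations.** Theorem 4.1 allows arbitrary, layer-dependent Markov kernels. It therefore covers directed graphs, self-loops, teleportation and global averaging. It also applies to attention weights held at their values in the original forward pass.

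The general update $\phi(h,Ph)$ of [1], with a separate input for the node's own feature, is outside the theorem. Corollary 4.7(a) is false for that class, even if the updates are normalized so that features remain bounded.

To see this, take $\phi(u,w)=(u,w)/\sqrt2$. After $L$ layers, the pooled feature records each $\int P^kf$ with squared weight $2^{-L}\binom Lk$. On the graph in part (c), let the signs of $f$ on the $\lfloor\sqrt L\rfloor$ central classes range over a binary code of constant rate and constant relative distance. The resulting $e^{\Omega(\sqrt L)}$ pooled features are separated by a constant, so Lipschitz readouts shatter them with constant margin. We do not know whether a version of the theorem holds for additive updates in which the Lipschitz constants of the two branches sum to at most one.

The error is measured relative to $\Lambda r$, so the theorem is informative when the product of the Lipschitz constants is controlled. The constants are far too large to guide architectures at practical depths. The uniform cut set comes from a separation argument, and we give no efficient procedure for finding it. Finally, Proposition 4.6 settles the order of $\log K$ in $d$, but we do not know whether the power $\varepsilon^{-4}$ is optimal.

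## References

[1] Liz Lemma and Future Detective. Mean aggregation meets balanced optimal transport: compact, separating metrics for attributed graph neural networks. 2026.

[2] S. Chen, S. Lim, F. Mémoli, Z. Wan and Y. Wang. Weisfeiler-Lehman meets Gromov-Wasserstein. arXiv:2202.02495.

[3] J. Böker, R. Levie, N. Huang, S. Villar and C. Morris. Fine-grained expressivity of graph neural networks. arXiv:2306.03698.

[4] L. Rauchwerger, S. Jegelka and R. Levie. Generalization, expressivity, and universality of graph neural networks on attributed graphs. arXiv:2411.05464.

[5] R. Levie. A graphon-signal analysis of graph neural networks. NeurIPS, 2023.

[6] O. Amran, T. Gilat and R. Levie. A graphop analysis of graph neural networks on sparse graphs: generalization and universal approximation. arXiv:2602.08785.

[7] S. Wittig et al. Which algorithms can graph neural networks learn? arXiv:2602.13106.

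[8] N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.

[9] F. Wu et al. Simplifying graph convolutional networks. ICML, 2019.

[10] L. Chen, Z. Chen and J. Bruna. On graph neural networks versus graph-augmented MLPs. ICLR, 2021.

[11] K. Oono and T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. ICLR, 2020.

[12] W. Hamilton, R. Ying and J. Leskovec. Inductive representation learning on large graphs. NeurIPS, 2017.

[13] R. Sato, M. Yamada and H. Kashima. Constant time graph neural networks. arXiv:1901.07868.

[14] Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. arXiv:2301.04095.

[15] B. Şen, Y. Hu and D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075.

[16] C. Beck, A. Jentzen and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for high-dimensional iterated nested expectations. arXiv:2009.13989.

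[17] J.-P. Kahane. Sur le chaos multiplicatif. Ann. Sci. Math. Québec 9, 1985.

[18] F. Guerra and F. L. Toninelli. The thermodynamic limit in mean field spin glass models. Comm. Math. Phys. 230, 2002.

[19] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.
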